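# One Hyperedge at a Time: Short Proofs for the T-Spectral Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-Spectral hypergraph layer is defined through a tensor of exponential size. Anonymous (2026) shows that its sum readout can be computed exactly from the incidence matrix, with weights given by ratios of Stirling numbers. We prove this theorem in full by a single direct count, which needs no probability, commutant lemma, trace identity or generating function. We also shorten the proof of its companion theorem, that at order three the sum is, up to scale, the only fixed readout compatible with relabelling. That theorem follows from evaluating the layer on one triple, and it holds from three nodes onward instead of five. A separate polynomial argument extends it to every order, as Anonymous (2026) conjectured.

## 1 Introduction

One hyperedge is enough to see both what the T-Spectral layer computes and why its readout is forced. The layer of Wang et al. (2025) convolves an adjacency tensor with a tensor of feature products and adds up the resulting slices. With $N$ nodes and hyperedges of size up to $M$, the adjacency tensor has $N^M$ entries. The main theorem of Anonymous (2026), hereafter *the source*, replaces it by sparse products with the incidence matrix.

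The work lies in finding two weights per hyperedge, one for a node with itself and one for a pair of distinct nodes. The source obtains them indirectly. It interprets them as probabilities, uses a commutant lemma to show that only two values occur, and solves for these from a row sum and a trace. Aksoy et al. (2024) give generating functions from which the same weights can be extracted.

Both weights can be counted outright. A tuple written by a hyperedge is a partition of $M$ slots whose blocks are named by nodes. Partitions that join the first two slots give the first weight, and the remaining partitions give the second. This paper contains three results.

1. **Exact evaluation by one count** (§3.1–§3.3). We prove the source's main result, its Theorem 1 with its Proposition 1, for every $M\ge2$. Singletons, repeated hyperedges, isolated nodes and both normalisations are covered.
2. **Uniqueness of the readout from one triple** (§3.4). One evaluation of the layer replaces the two lemmas and two propositions behind the source's Theorem 2.
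3. **Uniqueness at every order** (§4). We prove the source's Conjecture 1. The first two proofs do not depend on this one.

## 2 Background: the tensor and the layer

**Hypergraphs.** We identify the nodes with $V=\mathbb Z/N\mathbb Z$. The hyperedges form a multiset of nonempty subsets of $V$, with incidence matrix $H$. Their largest size $M\ge2$ is the *order*. Let $\mathcal E_u$ be the set of distinct hyperedges and $H_u$ its incidence matrix, with columns $h_e$. The degree matrix $D=\operatorname{diag}(H\mathbf 1)$ counts repetitions. The matrix $D^\dagger$ inverts its nonzero entries and keeps its zeros. We write $\delta_v$ for the indicator vector of node $v$.

**The adjacency tensor.** Let $S(n,c)$ be the number of partitions of an $n$-set into $c$ nonempty blocks. Following Banerjee et al. (2017), for $\tau\in V^M$ set

$$
A[\tau]=\frac{c}{c!\,S(M,c)}=\frac1{(c-1)!\,S(M,c)} \tag{1}
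$$

if the *support* $\{\tau_1,\dots,\tau_M\}$ is a hyperedge of size $c$, and $A[\tau]=0$ otherwise. Repeating a hyperedge does not change $A$. The normalised tensor is $A^{\rm norm}[\tau]=D^\dagger_{\tau_1\tau_1}A[\tau]$. These are the source's conventions.

**The t-product and its readout.** The last $T=M-2$ indices are the *tube axes*. For $k\in V^T$, let $A^{[k]}$ be the matrix $A[\cdot,\cdot,k]$. Features $x\in\mathbb R^{N\times d}$ give signal slices and output slices

$$
X^{[k]}[j,f]=x_{jf}\prod_{r=1}^T x_{k_rf},\qquad
C^{[k]}=\sum_{t\in V^T}A^{[t]}X^{[k-t]}. \tag{2}
$$

The layer returns $Z=\sum_kC^{[k]}W$, where $W$ mixes the channels. The normalised layer uses $A^{\rm norm}$ in place of $A$. When $T=0$ there is one slice, and empty products equal $1$.

## 3 Exact evaluation by counting

### 3.1 Summing the slices

We first include the source's reduction to the matrix $\bar A=\sum_tA^{[t]}$. Its proof is the usual change of variables in a convolution, which the source also points out.

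**Proposition 1 (Collapse).** *For any tensor $A$ of order $M\ge2$, with $s=x^\top\mathbf 1$,*

$$
\sum_kC^{[k]}=\bar A\,x\operatorname{diag}(s)^{M-2}. \tag{3}
$$

*Proof.* Putting $l=k-t$ in (2) gives $\sum_kC^{[k]}=\bar A\sum_lX^{[l]}$, and $\sum_lX^{[l]}[j,f]=x_{jf}s_f^T$. ∎

### 3.2 The two weights

Take $M=3$ and a hyperedge with two nodes. The three slots split into two blocks as $12|3$, $13|2$ or $1|23$. One of these three partitions joins slots 1 and 2, and two separate them. The self weight is $\frac13$ and the pair weight is $\frac23$. The general case is the same count.

**Theorem 1 (Incidence form; Anonymous, 2026).** *For $1\le c\le M$, let*

$$
a_{M,c}=\frac{S(M-1,c)}{S(M,c)},\qquad
b_{M,c}=\frac{1-a_{M,c}}{c-1}\quad(c\ge2),\qquad b_{M,1}=0.
$$

*Let $a,b$ be the vectors with entries $a_e=a_{M,|e|}$ and $b_e=b_{M,|e|}$ for $e\in\mathcal E_u$. Then*

$$
\begin{aligned}
\bar A&=\sum_{e\in\mathcal E_u}\Big[b_e\,h_eh_e^\top+(a_e-b_e)\operatorname{diag}(h_e)\Big]\\
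&=H_u\operatorname{diag}(b)H_u^\top+\operatorname{diag}\big(H_u(a-b)\big),
\end{aligned} \tag{4}
$$

*and $\bar A^{\rm norm}=D^\dagger\bar A$.*

*Proof.* The entry $\bar A[i,j]$ is the total weight of the tuples beginning with $(i,j)$. Group them by their support $e\in\mathcal E_u$, which must contain $i$ and $j$, and put $c=|e|$. A tuple with support $e$ is a partition of the $M$ slots into $c$ blocks, named bijectively by the nodes of $e$. Exactly $S(M-1,c)$ of the partitions join slots 1 and 2, as one sees by treating these as one slot.

- If $i=j$, the two slots are joined and $c-1$ blocks remain to be named. This gives $S(M-1,c)\,(c-1)!$ tuples.
- If $i\ne j$, the two slots are separated and $c-2$ blocks remain to be named. This gives $\big(S(M,c)-S(M-1,c)\big)(c-2)!$ tuples.

Multiplied by the weight (1), these counts are $a_e$ and $b_e$, which is (4) entry by entry. Normalisation multiplies every tuple beginning with $i$ by $D^\dagger_{ii}$, so $\bar A^{\rm norm}=D^\dagger\bar A$. ∎

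Singletons and hyperedges of full size need no separate argument. For $c=1$ only the first case occurs, with $a_{M,1}=1$. For $c=M$ the first count is zero.

### 3.3 The evaluator and its cost

Substituting (4) into (3) gives the source's evaluator:

$$
Z=\Big[H_u\operatorname{diag}(b)\,(H_u^\top x)+\operatorname{diag}\big(H_u(a-b)\big)\,x\Big]\operatorname{diag}(s)^{M-2}\,W.
$$

The normalised layer has an extra factor $D^\dagger$ on the left. Once $H_u$, $a$ and $b$ are stored, the bracket takes $O((\operatorname{nnz}(H_u)+N)d)$ arithmetic operations, where $\operatorname{nnz}$ counts nonzero entries.

### 3.4 Fixed readouts at order three

**Definition 1 (Fixed readout).** An array $w\in\mathbb R^{V^T}$, independent of the input, defines the readout $Z_w=\sum_kw_kC^{[k]}$. It is *equivariant* if

$$
Z_w(\pi\mathcal H,Px)=P\,Z_w(\mathcal H,x)
$$

for every hypergraph $\mathcal H$ of order $M$ on $V$, all features $x\ge0$ and every permutation $\pi$ of $V$. Here $P\delta_v=\delta_{\pi(v)}$.

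Both sides are polynomial in $x$, so allowing signed features gives the same notion.

**Theorem 2 (Uniqueness at order three).** *Let $M=3$ and $N\ge3$. Under either normalisation, $Z_w$ is equivariant if and only if $w$ is constant.*

*Proof.* Constant weights are equivariant by (3), since relabelling sends $(\bar A,x,s)$ to $(P\bar AP^\top,Px,s)$.

Conversely, take the hypergraph whose only hyperedge is a triple $\{i,u,v\}$, and put $x=\delta_v$ in each channel. Under either normalisation, (2) gives $C^{[k]}[i]=A[i,v,k-v]$. This is $\frac12$ for $k=u+v$ and zero otherwise, so

$$
Z_w[i]=\tfrac12\,w_{u+v}. \tag{5}
$$

A relabelling takes $(i,u,v)$ to any other ordered triple of distinct nodes. Equivariance therefore makes $w_{u+v}$ the same for all $u\ne v$. Every residue is such a sum: $k=0+k$ for $k\ne0$, and $0=1+(N-1)$. ∎

The source states this theorem for $N\ge5$ and modulo weights with $Z_w\equiv0$. By (5), the only such weight is $w=0$.

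## 4 Fixed readouts at every order

When $M\ge4$, the output slices are symmetric in the tube axes, so a readout cannot distinguish $w$ from its average over permutations of those axes. Write $w^{\rm sym}$ for this average. There is no other ambiguity.

**Theorem 3 (Uniqueness at every order).** *Let $N\ge M\ge3$. Under either normalisation, $Z_w$ is equivariant if and only if $w^{\rm sym}$ is constant, and $Z_w\equiv0$ if and only if $w^{\rm sym}=0$. Hence the equivariant weights, modulo those with zero output, form a space of dimension one.*

Proof: Appendix A. The proof also applies when the inputs are the order-$M$ tensors of single hyperedges, which is the domain the source uses for its Conjecture 1.

## 5 Related work

**The incidence form.** The statements of Proposition 1 and Theorem 1, and of Theorem 2 for $N\ge5$, belong to Anonymous (2026). Maurya and Ravindran (2020) identify the all-ones contraction with a clique expansion for uniform hypergraphs. Aksoy et al. (2024, §3.2) treat nonuniform hypergraphs and arbitrary vectors by generating functions.

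Viewing a surjection as a partition with named blocks is classical. Galuppi et al. (2021, §1) use it to count the $(c-1)!\,S(M,c)$ tuples with one prescribed index, and our count prescribes two. The source uses the same view to count all tuples, and it merges the first two slots in its trace calculation. Our proof keeps these two facts and shows that they suffice. It drops the probability model, the commutant lemma, the row-sum and trace equations, and the separate singleton case.

**Equivariant readouts.** The source proves Theorem 2 in the manner of equivariant-layer classifications (Zaheer et al., 2017; Maron et al., 2019). It represents $w$ by a Hankel matrix, shows that this matrix commutes with all permutations, and classifies such matrices. Its test input is a pair together with a disjoint triple, which accounts for the five nodes. The indicator features and the final observation on residues already appear there. Our change is to test on the triple itself, where (5) displays each weight and no matrix is needed.

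For higher orders, the source checks five pairs $(M,N)$, with $M\le5$ and $N\le6$, by computer. We know of no earlier proof of Theorem 3. The expansion in its Step 1 is the two-node case of the subset expansion of Aksoy et al. (2024). Comparing linear factors with the degree is the familiar device from the Vandermonde determinant.

## 6 Limitations and future work

**Limitations.** The source's proof of Theorem 1 is already elementary, so the saving there is smaller than for Theorem 2. We work from the mathematical definition of the layer. We do not revisit its agreement with the released code, the source's experiments or its Pasch example.

**Future work.** The proof of Theorem 3 uses hyperedges of size two. For $M\ge4$ it does not decide whether equivariance on $M$-uniform hypergraphs alone forces the sum.

## 7 Conclusion

The incidence form of the T-Spectral layer follows from asking whether a partition joins its first two slots. At order three, one triple reveals every weight of a fixed readout and forces equivariant weights to be equal. At higher orders, pairs force the same conclusion for the symmetrised weights.

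## References

Sinan G. Aksoy, Ilya Amburg, and Stephen J. Young. Scalable tensor methods for nonuniform hypergraphs. *SIAM Journal on Mathematics of Data Science*, 6(2):481–503, 2024. arXiv:2306.17825.

Anonymous. Beyond dense tensors: Exact evaluation of spectral hypergraph layers, 2026. Under review for ICLR 2027.

Anirban Banerjee, Arnab Char, and Bibhash Mondal. Spectra of general hypergraphs. *Linear Algebra and its Applications*, 518:14–30, 2017.

Francesco Galuppi, Raffaella Mulas, and Lorenzo Venturello. Spectral theory of weighted hypergraphs via tensors, 2021. arXiv:2106.00277.

Haggai Maron, Heli Ben-Hamu, Nadav Shamir, and Yaron Lipman. Invariant and equivariant graph networks. In *ICLR*, 2019.

Deepak Maurya and Balaraman Ravindran. Hypergraph partitioning using tensor eigenvalue decomposition, 2020. arXiv:2011.07683.

Fuli Wang, Karelia Peña-Peña, Wei Qian, and Gonzalo R. Arce. T-HyperGNNs: Hypergraph neural networks via tensor representations. *IEEE Transactions on Neural Networks and Learning Systems*, 36(3):5044–5058, 2025.

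Manzil Zaheer, Satwik Kottur, Siamak Ravanbakhsh, Barnabás Póczos, Ruslan Salakhutdinov, and Alexander J. Smola. Deep sets. In *NeurIPS*, 2017.

## A Proof of Theorem 3

**Setting.** Section 3.4 settles $M=3$ using single hyperedges, so let $N\ge M\ge4$. Channels do not interact, so take $x\in\mathbb R^V$. We have $Z_w^{\rm norm}=D^\dagger Z_w$ and $Z_w=DZ_w^{\rm norm}$, and degrees move with their nodes under relabelling. It therefore suffices to treat the unnormalised tensor.

Suppose that $Z_w$ is equivariant. Let $A_e$ be the order-$M$ tensor (1) of the single hyperedge $e$. If $|e|=2$ and $g$ is any $M$-set, then $A_e$ is the difference of the tensors of $\{g,e\}$ and $\{g\}$. Since $Z_w$ is linear in the tensor,

$$
Z_w(A_{\pi e},Px)=P\,Z_w(A_e,x)\qquad(|e|=2). \tag{6}
$$

This is the only consequence of equivariance that we use. On the single-hyperedge domain it holds by assumption.

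**The idea.** Encode the weights in the homogeneous polynomial

$$
p(y)=\sum_{k\in V^T}w_k\,y_{k_1}\cdots y_{k_T}.
$$

We show that all its partial derivatives agree, using the following fact twice.

> (F) A real polynomial of degree less than $m$ that vanishes on $m$ distinct hyperplanes through the origin is zero.

Indeed, the $m$ defining linear forms are pairwise coprime and each divides the polynomial.

**Step 1: the readout as a polynomial in a convolution.** Write $(h*x)_n=\sum_th_tx_{n-t}$. For a rank-one tensor $h^{\otimes M}$, the sum (2) factors along the axes and gives

$$
Z_w(h^{\otimes M},x)[i]=h_i\,(h^\top x)\,p(h*x).
$$

For $e=\{i,u\}$, the tensor $A_e$ is a positive multiple, depending only on $M$, of

$$
(\delta_i+\delta_u)^{\otimes M}-\delta_i^{\otimes M}-\delta_u^{\otimes M}.
$$

Fix $P$ and put $\Delta_h(x)=p(Ph*Px)-p(h*x)$. Row $\pi(i)$ of (6) becomes

$$
(x_i+x_u)\,\Delta_{\delta_i+\delta_u}(x)=x_i\,\Delta_{\delta_i}(x).
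$$

The right side does not depend on $u$. It thus vanishes on the $N$ hyperplanes $x_i=0$ and $x_i+x_u=0$ for $u\ne i$. Its degree is at most $T+1<N$, so it is zero by (F). Both $\Delta$'s are then zero. For every $P$ and $x$ we obtain

$$
p(Ph*Px)=p(h*x)\qquad\text{for }h=\delta_i\text{ and }h=\delta_i+\delta_u. \tag{7}
$$

**Step 2: $p$ is symmetric.** The vector $\delta_i*x$ is a cyclic shift of $x$ that places $x_i$ at position $2i$. Applying (7) to the permutations fixing $i$ shows that $p$ is invariant under all coordinate permutations fixing $2i$. Taking $i=0$ and $i=1$ covers every transposition except $(0\,2)$, and $(0\,2)=(0\,1)(1\,2)(0\,1)$.

**Step 3: the partial derivatives agree.** Let $q=\partial_0p-\partial_2p$, which has degree at most $T-1\le N-3$. By Step 2, $q$ vanishes on the hyperplane $y_0=y_2$ and is symmetric in $y_3,\dots,y_{N-1}$.

Take $h=\delta_0+\delta_1$ and any $x$ with $x_0=x_1$. Apply (7) with $\pi=(0\,1)$ to the features $x+\lambda(\delta_0-\delta_1)$. Since $h*(\delta_0-\delta_1)=\delta_0-\delta_2$, the function

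$$
\lambda\longmapsto p\big(h*x+\lambda(\delta_0-\delta_2)\big)
$$

is even. Its derivative at zero vanishes, so $q(h*x)=0$.

These points $h*x$ fill a hyperplane. Given $y$, set $x_0=x_1=y_1/2$ and $x_n=y_n-x_{n-1}$ for $2\le n\le N-1$. Then $h*x$ agrees with $y$ in coordinates $1,\dots,N-1$. It also agrees in coordinate $0$ exactly when

$$
y_0-x_0-x_{N-1}\;=\;y_0-\frac{1+(-1)^N}{2}\,y_1+\sum_{n=2}^{N-1}(-1)^{N-n}y_n\;=\;0. \tag{8}
$$

So $q$ vanishes on the hyperplane (8), and on all its images under permutations of $y_3,\dots,y_{N-1}$.

The $r=N-3\ge1$ coefficients of these variables alternate in sign, so they have $\binom r{\lfloor r/2\rfloor}\ge r$ distinct arrangements. The resulting hyperplanes are distinct, because the coefficient of $y_0$ is always $1$. They differ from $y_0=y_2$, because each equation involves $y_3$. Thus $q$ vanishes on at least $N-2$ hyperplanes, and $q=0$ by (F). By Step 2, all partial derivatives of $p$ are equal.

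**Conclusion.** The polynomial $p$ is constant along every direction with coordinate sum zero. Hence

$$
p(y)=p\Big(\big(\textstyle\sum_ny_n\big)\delta_0\Big)=\beta\Big(\sum_ny_n\Big)^T,\qquad\beta=p(\delta_0).
$$

Comparing coefficients gives $w^{\rm sym}\equiv\beta$.

Conversely, $A$ and $X$ are symmetric in their tube axes, so $C$ is too, and $Z_w=Z_{w^{\rm sym}}$. If $w^{\rm sym}\equiv\beta$, then (3) gives $Z_w=\beta\,\bar Ax\operatorname{diag}(s)^T$. This map is equivariant. Taking $x=\mathbf 1$ shows that it is identically zero exactly when $\beta=0$. Since a zero readout is itself equivariant, it follows that $Z_w\equiv0$ exactly when $w^{\rm sym}=0$. ∎
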